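# Oracle-Optimal Combinatorial Semi-Bandits with Known Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial semi-bandits with $d$ base arms can be learned at near-optimal regret with $O(d\log\log T)$ calls to an optimization oracle. The algorithms that do so play only actions the oracle has returned. We ask whether a polynomial-time learner that can read the constraints does better, by computing many actions from one answer. For actions of size at most $m=d^{\theta}$ and horizons from $d^3$ to quasi-polynomial in $d$, we show that the optimal query complexity is $\Theta(d\log\log_m T)$. The upper bound comes from a new update rule and is $O(d)$ at polynomial horizons. The lower bound holds for every oracle that returns actions, assuming that unsatisfiability has no subexponential nondeterministic circuits. It rests on a direct-sum theorem: producing $q$ NP witnesses of $\ell$ bits each takes $\Omega(q\ell)$ bits of outside help.

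## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly picks a feasible set of at most $m$ out of $d$ base arms and sees the outcome of each arm it picked. Finding the best feasible set is often NP-hard, so standard algorithms hand this task to an oracle in each of the $T$ rounds (Chen et al., 2013; Kveton et al., 2015).

Kim, Vojnović and Oh (2025) showed that $O(d\log\log(Tm/d))$ queries suffice for regret $\tilde O(\sqrt{mdT})$. Their algorithms pay one query for each new action. In applications, however, the constraints are known. A learner can repair old solutions, run heuristics, or design a query whose answer encodes hints about many other actions. Lower bounds that hide the action set say nothing about such learners. This raises a question:

> *How many oracle queries can polynomial-time computation save when the action set is known?*

We prove matching upper and lower bounds, listed in Table 1.

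- **An algorithm with fewer queries.** `BOQ-CMAB` has regret $\tilde O(\sqrt{mdT})$ with $O(d\log\log_m T)$ linear optimization queries. It never reads the constraints.
- **A matching lower bound.** Under a complexity assumption, no polynomial-time learner improves on this by more than a constant factor. This holds even if it reads the constraints and its oracle is computationally unbounded.
- **A textbook action set.** For independent sets in an explicit graph, one query gives regret exponent $2/3$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, even $d^{1-\varepsilon}$ queries and free preprocessing do not lower it.

**Table 1.** Query complexity for $m=\lfloor d^\theta\rfloor$ and $d^3\le T\le 2^{\operatorname{polylog} d}$. The last row uses its own $m$ and a polynomial horizon. Lower bounds are conditional and hold for infinitely many $d$.

| Learner | Regret | Query complexity |
|---|---|---|
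| `CUCB` (Kveton et al., 2015) | $\tilde O(\sqrt{mdT})$ | $\Theta(T)$ |
| `AROQ-CMAB` (Kim et al., 2025) | $\tilde O(\sqrt{mdT})$ | $O(d\log\log T)$ |
| `SROQ-CMAB` (Kim et al., 2025) | $\tilde O(m\sqrt{dT})$ | $O(d\log\log T)$ |
| `BOQ-CMAB` (**Theorem 1**) | $\tilde O(\sqrt{mdT})$ | $O(d\log\log_m T)$ |
| Any polynomial-time learner (**Theorem 3**) | $\tilde O(\sqrt{mdT})$ | $\Omega(d\log\log_m T)$ |
| The same, on independent sets (**Theorem 4**) | $o(T^{2/3})$ | at least $d^{1-\varepsilon}$ |

**Related Work.** Doubly logarithmic bounds are familiar from bandits with few switches or batches (Cesa-Bianchi et al., 2013; Gao et al., 2019; Simchi-Levi and Xu, 2019; Dong et al., 2020). We borrow their multi-scale gaps. Their lower bounds do not transfer to queries, because switching back to a stored action needs no oracle.

Ito et al. (2019) reduce oracle calls in linear bandits. Hazan and Koren (2016), Attias et al. (2026) and, for matroid semi-bandits, Nguyen and Dam (2026) prove lower bounds in which the underlying structure is visible only through oracles.

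Solving many decision problems with few help bits was studied by Amir et al. (2003) and Beigi et al. (2014). Drucker (2013) proved direct product theorems by nondeterministic reductions. Our Lemma 1 is a statement of his type, and we claim no novelty for it. A decision problem can force at most one help bit per instance, whereas we need a constant fraction of a whole witness. We bridge this gap by adapting an idea of Paturi and Pudlák (2010), who feed a satisfiability algorithm to itself.

## 2 Problem Formulation

The action set $\mathcal A\subseteq\{0,1\}^d$ is nonempty, and each action has at most $m\le d$ ones. Outcome vectors $y_1,\dots,y_T\in[0,1]^d$ are drawn independently from an unknown distribution $\mathcal D$ with mean $\mu$. In round $t$ the learner plays $a_t\in\mathcal A$ and observes $y_{t,i}$ for $i\in a_t$.

**Regret.** The gap of an action is $\Delta(a)=\max_{a'\in\mathcal A}\langle a'-a,\mu\rangle$, and the regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta(a_t)$.

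**Known Action Sets.** The learner is given $m$, $T$ and a Boolean circuit $I$ with $\mathcal A=\{a:I(a)=1\}$. An *instance* is a pair $(I,\mathcal D)$. A learner of *exponent* $c$ is a randomized algorithm with total running time at most $(|I|+T)^c$. It may play any feasible action it can compute.

**Oracle Efficiency.** An oracle is any procedure, of unlimited power, that sees the learner's input and queries but has no direct access to $\mathcal D$. An *action oracle* answers with elements of $\mathcal A$. Examples are exact and approximate linear optimization, and the oracle of Kim et al. (2025), which maximizes an arbitrary function. A *bit oracle*, such as a SAT decision procedure, answers with one bit. *Query complexity* is the expected total number of queries.

If $\mathrm P=\mathrm{NP}$, no queries are needed, so a lower bound requires an assumption. A nondeterministic circuit accepts an input if some setting of its auxiliary inputs makes it output $1$. We encode a 3-CNF formula on $v$ variables by $8\binom v3$ bits, one per possible clause.

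**Assumption 1.** For some $\gamma>0$ and infinitely many $v$, no nondeterministic circuit of size $2^{v^\gamma}$ recognizes the unsatisfiable 3-CNF formulas on $v$ variables.

This is the subexponential form of $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. It follows from the non-uniform nondeterministic strong exponential time hypothesis (Carmosino et al., 2016).

**Additional Notation.** We write $\log$ for $\log_2$ and set $\lambda(b,x)=\log(2+\log_b x)$. Circuit size counts input wires. A *witness* of a circuit is a satisfying assignment.

## 3 Budgeted Oracle Queries and Regret Analysis

`AROQ-CMAB` calls the oracle whenever the counter of a single arm crosses a threshold, even if that arm contributes little to the regret. Algorithm 1 keeps its optimistic index but changes the trigger. Every answer receives the same budget $\eta$, and is played until its total confidence width has used the budget up.

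Let $n_i$ be one plus the number of observations of arm $i$. Let $\hat\mu_i$ be their average, or $0$ if there are none.

> **Algorithm 1: Budgeted Oracle Queries for Combinatorial MAB (`BOQ-CMAB`)**
>
> **Input:** $b\ge 2m$. Set $\eta=\sqrt{bT/d}$ and $\xi=\sqrt{\ln(2dT^2)}$.
>
> Repeat until round $T$:
> 1. $a\leftarrow\arg\max_{a\in\mathcal A}\sum_{i\in a}\big(\hat\mu_i+\xi/\sqrt{n_i}\big)$. *(oracle query)*
> 2. $w\leftarrow\sum_{i\in a}n_i^{-1/2}$.
> 3. Play $a$ for $\lceil\eta/w\rceil$ rounds (to the end if $w=0$), and update $n$ and $\hat\mu$.

**Theorem 1.** *Let $T\ge d\ge2$. Algorithm 1 always makes $O(d\,\lambda(b,T/d))$ queries, and*
$$\mathcal R(T)=O\Big(\lambda(b,T/d)\sqrt{bdT\log T}\Big).$$

*Proof.* See Appendix A.1.

**Comparison to Previous Work.** With $b=2m$, the factor $\log\log(Tm/d)$ in both bounds of Kim et al. (2025, Theorem 1) becomes $\lambda(2m,T/d)$. If $T/d$ is polynomial in $m$, we get regret $O(\sqrt{mdT\log T})$ from $O(d)$ queries.

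**Remark 1.** Finite precision suffices. Rounding the indices up to multiples of $1/T$ adds at most $m$ to the regret, and an extra round in step 3 changes only constants. With a SAT bit oracle, binary search implements step 1 in $O(\log T+\min\{d,m\log d\})$ queries.

## 4 Lower Bounds for Known Action Sets

The argument has two parts. Low regret forces a learner to play many different actions, and we lock each of them behind its own NP witness. We must then show that witnesses do not become cheaper in bulk. We start with this second part.

### 4.1 A Direct-Sum Theorem for Witnesses

Fix an integer $r\ge1$. Let $\ell$ range over powers of two, and put $s(\ell)=2^{A(\log\ell)^r}$, where $A$ is an absolute constant chosen in Appendix A.2. An *$\ell$-circuit* has $\ell$ inputs and is encoded, with padding, in $s(\ell)$ bits. For $r=1$ all sizes below are polynomial.

**Definition 1.** A *$(c,\delta)$-decoder at length $\ell$* consists of integers $1\le q\le K\le\ell^c$ and a circuit $G$ of size at most $s(\ell)^c$ with the following property. For every $K$-tuple of satisfiable $\ell$-circuits, there is a help string of $\lfloor\delta q\ell\rfloor$ bits such that $G$, given the tuple and the string, outputs witnesses for at least $q$ members of the tuple.

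Decoders with $\delta=1$ are trivial, since the help string can list $q$ witnesses.

**Theorem 2.** *Under Assumption 1, for all integers $c,r\ge1$ there is $\delta>0$ such that, for infinitely many $\ell$, no $(c,\delta)$-decoder exists at length $\ell$.*

*Proof.* See Appendix A.2.

The idea is that a successful help string is itself a witness of a larger circuit. A decoder can therefore be applied to its own help strings, and its saving compounds. Eventually the cost falls far below one bit per instance, which contradicts Assumption 1.

### 4.2 The Query Lower Bound

**Theorem 3.** *Under Assumption 1, for every $\theta\in(0,1]$ and all integers $c,r\ge1$ there is $\delta>0$ with the following property. For each large $d$, let*
$$m=\lfloor d^\theta\rfloor,\qquad T=T(d)\le 2^{c(\log d)^r},\qquad \rho=\rho(d)\in\big[\sqrt{2T},\,T/256\big].$$
*Suppose a learner of exponent $c$ with an action oracle has regret at most $\rho$ on every instance with these parameters. Then for infinitely many $d$ there is an instance with $|I|\le2^{O((\log d)^r)}$ on which its query complexity is at least*
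$$\delta\, d\,\lambda(\rho^2/T,\,T).$$
*With a bit oracle, the bound is $m$ times larger.*

*Proof.* See Appendix A.3.

For $T\ge d^3$ and $\rho=\sqrt{mdT}\operatorname{polylog}T$, this is $\Omega(d\log\log_mT)$, which matches Theorem 1 with $b=2m$. The two theorems also match for every $\rho\in[\sqrt{d^3T},T/256]$, by taking $b=\rho^2/(d^{3/2}T)$. By Remark 1, the bound for bit oracles is tight when $\theta=1$, and within a factor $\log d$ otherwise.

**Comparison to Previous Work.** At $T=\lfloor2^{(\log d)^2}\rfloor$, Theorem 3 gives $\Omega(d\log\log T)$ even for regret $\operatorname{poly}(d)\sqrt T$. At such horizons, the query complexities of `AROQ-CMAB` and `SROQ-CMAB` are therefore optimal among all polynomial-time learners. At polynomial horizons their bounds exceed the optimum by a factor $\log\log T$.

## 5 Extension to Independent Sets

The action sets in Theorem 3 are built from general circuits. A nearly linear bound holds for a standard problem in which feasible actions are easy to find, and under a weaker assumption.

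The graph $H_{v,k}$ has a vertex $(i,\pi,z)$ for each $i\in[k]$, each three-element set $\pi\subseteq[v]$ and each $z\in\{0,1\}^\pi$. Two vertices are adjacent if they have different $i$, or if they assign different values to a common variable. The base arms are the vertices and the actions are the independent sets. Thus $m=\binom v3$ and $d=8mk$.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Fix $\varepsilon\in(0,1)$, let $k=v^{\lceil7/\varepsilon\rceil}$, and let $T$ be polynomially bounded in $d$. Consider a polynomial-time learner with an action oracle and polynomial-size advice depending on $(v,T)$. Suppose its regret on $H_{v,k}$ is at most $T^{2/3}/16$ for all $\mathcal D$ and all large $v$. Then for infinitely many $v$, its query complexity exceeds $d^{1-\varepsilon}$ for some $\mathcal D$.*

*Proof.* See Appendix A.4.

Exploring single vertices and then committing to one oracle answer has regret $\tilde O(md^{1/3}T^{2/3})$. Hence the exponent of $T$ stays at $2/3$ from one query up to $d^{1-\varepsilon}$ queries.

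## 6 Conclusion

For $m=d^\theta$ and $d^3\le T\le2^{\operatorname{polylog}d}$, near-optimal regret costs $\Theta(d\log\log_mT)$ oracle queries under Assumption 1. In the worst case, reading the constraints saves at most a constant factor. The lower bound holds for infinitely many $d$, and its constant depends on the learner's exponent. We leave open whether this constant can be made independent of the learner, and whether the tight bound holds for independent sets.

## A Appendix

### A.1 Proof of Theorem 1

**Oracle Complexity Bound.** Put $u_i=\eta/\sqrt{n_i}$, which starts at $\eta$ and never increases. For a query with answer $a$, let $U=\sum_{i\in a}u_i=\eta w$. Apart from the last one, each answer is played for at least $\eta^2/U$ rounds. We divide these queries into three types.

*Type 1: $U\le b$.* The answer is played for at least $T/d$ rounds, so there are at most $d$ such queries.

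*Type 2: $U>b$, and $u_i\ge U^{2/3}$ for some $i\in a$.* Before the query, $u_i>b^{2/3}$. Afterwards $n_i\ge\eta^2/U$, so the new value of $u_i$ is at most $\sqrt U\le u_i^{3/4}$. Thus $\log_bu_i$ was above $2/3$ and shrinks by a factor of at least $4/3$. It starts at $(1+\log_b(T/d))/2$. Each arm therefore accounts for $O(\lambda(b,T/d))$ such queries.

*Type 3: $U>b$, and $u_i<U^{2/3}$ for all $i\in a$.* Charge $u_i/U$ to each $i\in a$ with $u_i>1$. The other arms contribute at most $m<U/2$ to $U$, so the charges for this query sum to more than $1/2$.

Fix an arm $i$ and an integer $j\ge1$, and consider the charges made while $u_i\in(2^{j-1},2^j]$. At each of them $n_i<4^{1-j}\eta^2$, and $n_i$ then grows by at least $\eta^2/U$. Over all but the last of them we get $\sum1/U<4^{1-j}$, so those charges total at most $2^{2-j}$. The last charge is $u_i/U<u_i^{-1/2}<2^{(1-j)/2}$.

Summing over $j$, each arm is charged less than $8$. There are thus at most $16d$ queries of type 3, and the total number of queries is $Q=O(d\lambda(b,T/d))$.

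**Regret Bound.** By Hoeffding's inequality and a union bound over arms and sample sizes, with probability at least $1-1/T$ we have $|\hat\mu_i-\mu_i|\le\xi/\sqrt{n_i}$ throughout. On this event optimism gives $\Delta(a)\le2\xi w$, so each answer costs at most $2\xi(\eta+w)$.

Let $N_i$ be the final number of observations of arm $i$. Different answers containing $i$ have different values $n_i\le N_i$. Hence the widths $w$ of all answers sum to at most $2\sum_i\sqrt{N_i}\le2\sqrt{mdT}$. Therefore
$$\mathcal R(T)\le2\xi\big(\eta\,\mathbb EQ+2\sqrt{mdT}\big)+m=O\Big(\lambda(b,T/d)\sqrt{bdT\log T}\Big).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We use the set lower bound protocol of Goldwasser and Sipser (1986), with its error reduced and its coins fixed.

**Fact 1.** *Suppose a randomized circuit of size $S$ accepts $x$ with probability $p(x)$. For every $\tau>0$, some nondeterministic circuit of size $S^{O(1)}$ accepts all $x$ with $p(x)\ge2\tau$ and rejects all $x$ with $p(x)\le\tau$.*

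The next lemma follows the approach of Drucker (2013), with a conditioning step as in Raz (1998).

**Lemma 1 (Help Bits).** *Let $F:\{0,1\}^u\to\{0,1\}$ and $B\le k/10^4$. Suppose $G$ is a circuit of size $S$ such that, for all $x_1,\dots,x_k$, some $h\in\{0,1\}^B$ gives*
$$G(x_1,\dots,x_k,h)=(F(x_1),\dots,F(x_k)).$$
*Then $F$ has a nondeterministic circuit of size $S^{O(1)}$.*

*Proof.* Fix a distribution $\nu$ on $\{0,1\}^u$. We first find a small nondeterministic circuit that agrees with $F$ with $\nu$-probability at least $0.83$.

Let $M\in[1000k,2000k]$ be a power of two. Draw lists $W_1,\dots,W_k$, each consisting of $M$ independent samples from $\nu$. Given the lists, choose $Z\in[M]^k$ and $h\in\{0,1\}^B$ uniformly, and run $G$ on the inputs $X_i=W_i(Z_i)$. For $J\subseteq[k]$, let $E_J$ be the event that all outputs indexed by $J$ are correct. The hypothesis gives $\mathbb P(E_J)\ge2^{-B}$.

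For $j\notin J$, $x\in\{0,1\}^u$ and $e\in\{0,1\}$, let $p_e(x)$ be the probability that $E_J$ holds and output $j$ equals $e$, when $X_j$ is replaced by $x$. For $\tau\in\{2^{-3},\dots,2^{-B-3}\}$, say that $(J,j,\tau)$ *separates* $x$ if
$$F(x)=1\text{ and }p_1(x)\ge2\tau,\qquad\text{or}\qquad F(x)=0\text{ and }p_1(x)\le\tau.$$

This notion does not depend on $W_j$. By Hoeffding's inequality, the separated fraction of $W_j$ exceeds the $\nu$-measure of the separated set by more than $0.05$ with probability at most $\exp(-5k)$. There are at most $8^k$ triples, so we can fix lists for which this happens for none of them.

Start with $J=\emptyset$, and add an index $j$ whenever $\mathbb P(E_{J\cup\{j\}}\mid E_J)<0.99$. Since $2^{-B}\le\mathbb P(E_J)\le0.99^{|J|}$, the process stops with $|J|\le k/2$. Put $p=\mathbb P(E_J)$.

Given $E_J$, the law of $Z$ has relative entropy at most $B\ln2$ from the uniform law. Relative entropy from a product measure is superadditive over coordinates. By Pinsker's inequality, for some $j\notin J$ the conditional law of $Z_j$ is within total variation $\sqrt{B\ln2/k}\le0.01$ of uniform. For this $j$:

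- The conditional law of $Z_j$ has density $(p_0+p_1)(W_j(\cdot))/p$. So at most a $0.04$ fraction of the entries $x$ of $W_j$ have $p_0(x)+p_1(x)<3p/4$.
- By the stopping rule, $p_{1-F(x)}(x)$ has average at most $0.01p$ over $W_j$. So at most a $0.08$ fraction have $p_{1-F(x)}(x)>p/8$.

Every other entry satisfies $p_{F(x)}(x)\ge5p/8$ and $p_{1-F(x)}(x)\le p/8$. It is separated when $\tau$ is the power of two in $[p/8,p/4)$. The separated set thus has $\nu$-measure at least $0.88-0.05=0.83$.

With the lists and their $F$-values hard-wired, $p_1(x)$ is the acceptance probability of a circuit of size $S^{O(1)}$. Fact 1 now gives the circuit we wanted.

By the minimax theorem, some distribution over nondeterministic circuits of this size is correct with probability at least $0.83$ on each input. By Hoeffding's inequality and a union bound, the majority of some $O(u)$ of them is correct on all inputs. This majority is again a nondeterministic circuit, since one can guess accepting auxiliary inputs for more than half of its members. $\blacksquare$

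**Lemma 2 (Merging).** *For each $c$ there is an integer $f\ge c$ with the following property. Let $1/\delta\ge2$ be an integer, let $\ell\ge1/\delta$, and suppose a $(c,\delta)$-decoder exists at length $\ell$. Put*
$$N=\ell^f/\delta,\qquad \ell'=2\ell^{f+1}=2\delta N\ell.$$
*Then there are circuits $\mathrm{Merge}$ and $\mathrm{Split}$ of size at most $s(\ell')$ such that, for every $N$-tuple $\vec C$ of satisfiable $\ell$-circuits:*

1. *$\mathrm{Merge}(\vec C)$ is a satisfiable $\ell'$-circuit;*
2. *for each of its witnesses $h$, $\mathrm{Split}(\vec C,h)$ lists witnesses for all members of $\vec C$.*

*Proof.* Let $(q,K,G)$ be the decoder. $\mathrm{Split}$ reads $h$ as $\lfloor N/q\rfloor$ help strings followed by $K$ assignments. This takes at most $\delta N\ell+K\ell\le\ell'$ bits, since $K\le\ell^f=\delta N$.

For each help string in turn, if at least $K$ circuits are unsolved, $\mathrm{Split}$ runs $G$ on the first $K$ of them and records the valid witnesses. It then tries the final assignments on the circuits that remain. With suitable help strings, each run solves at least $q$ circuits, so fewer than $K$ remain. Hence some $h$ solves all $N$.

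Let $\mathrm{Merge}(\vec C)$ be the circuit that, on input $h$, runs $\mathrm{Split}(\vec C,h)$ and accepts if all circuits are solved. Its encoding is a fixed template with the bits of $\vec C$ inserted as constants. Both properties follow.

All sizes and encoding lengths here are at most $(Ns(\ell)^{c+1})^{a}$ for an absolute integer $a$. Choose $A=\max\{2a,5\}$ and $f=2a(c+1)$. Since $N\le\ell^{f+1}$, the logarithm of this bound is at most
$$a(f+1)\log\ell+a(c+1)A(\log\ell)^r\le A(f+1)(\log\ell)^r\le\log s(\ell').\qquad\blacksquare$$

**Completing the Proof.** Choose $\delta$ with $1/\delta$ an integer and $2\delta\le(f+2)^{-2r/\gamma}$. Suppose that $(c,\delta)$-decoders exist at all large lengths. For every large $v$, we construct a circuit as in Lemma 1, with $F$ the indicator of unsatisfiability.

Let $g=2^{20}$, and let $\ell_0$ be the least power of two with $\ell_0\ge gv$. Given $g$ formulas and the number $t$ of satisfiable ones among them, form the circuit that takes $g$ assignments and checks that at least $t$ of them satisfy their formulas. This is a satisfiable $\ell_0$-circuit, as its encoding has $O(gv^3\log(gv))\le s(\ell_0)$ bits. Any witness reveals exactly which of the $g$ formulas are satisfiable. This is the usual census argument (e.g. Kadin, 1989).

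Define $N_j=\ell_j^f/\delta$ and $\ell_{j+1}=2\delta N_j\ell_j$. Let $D$ be the least integer with $(2\delta)^D\ell_0\le1$, and put $P=N_0\cdots N_{D-1}$. Then $\ell_D=(2\delta)^D\ell_0P$, so
$$\ell_D\le P\le\ell_D/(2\delta).$$

Our circuit takes $k=gP$ formulas, in $P$ groups of $g$, and proceeds as follows.

1. It reads each group's count $t$ from the help string, using $21$ bits per group, and builds the $P$ group circuits.
2. It applies $\mathrm{Merge}$ up a tree of depth $D$, obtaining one $\ell_D$-circuit.
3. It reads a witness of that circuit from the help string.
4. It applies $\mathrm{Split}$ down the tree and evaluates each formula on the resulting assignment.

With the right help string, it decides all $k$ formulas. The help has length $21P+\ell_D\le22P\le k/10^4$.

It remains to bound the size. We have $\log\ell_{j+1}\le(f+2)\log\ell_j$ and $D\le1+\log\ell_0/\log(1/(2\delta))$. By the choice of $\delta$,
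$$\log s(\ell_D)\le A(f+2)^{rD}(\log\ell_0)^r=O\big(v^{\gamma/2}(\log v)^r\big).$$
The tree has at most $2P$ nodes, so the whole circuit has size $s(\ell_D)^{O(1)}=2^{o(v^\gamma)}$. Lemma 1 gives nondeterministic circuits of size $2^{o(v^\gamma)}$ for unsatisfiability for all large $v$. This contradicts Assumption 1. $\blacksquare$

### A.3 Proof of Theorem 3

Lemmas 3 and 4 are information-theoretic. They treat the learner and its oracle together as one policy. All environments have independent Bernoulli arms, and we use $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$ for $0\le x\le\frac14$.

**Lemma 3 (Forced Trial).** *Let $\mathcal D'$ be obtained from $\mathcal D$ by raising the means of the arms in a set $S$ from $\frac12$ to $\frac12+\kappa$, where $0<\kappa\le\frac14$. Suppose each action contains at most one arm of $S$. Let $\mathcal G\subseteq\mathcal A$ and $\epsilon>0$ satisfy:*

- *every action outside $\mathcal G$ has gap at least $\kappa$ under $\mathcal D'$;*
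- *every action outside $\mathcal G$ that meets $S$ has gap at least $\epsilon$ under $\mathcal D$.*

*If a policy has regret at most $\rho$ in both environments, then for $t\le T$,*
$$\mathbb P_{\mathcal D}(a_1,\dots,a_t\notin\mathcal G)\le\frac{\rho}{\kappa t}+\kappa\sqrt{\frac{2\rho}{\epsilon}}.$$

*Proof.* Under $\mathcal D'$ the event costs at least $\kappa t$, so its probability is at most $\rho/(\kappa t)$. Stop the run after $t$ rounds, or when an action of $\mathcal G$ is first chosen and before its feedback arrives. Under $\mathcal D$, the stopped run observes arms of $S$ at most $\rho/\epsilon$ times in expectation. The relative entropy between the two stopped runs is therefore at most $4\kappa^2\rho/\epsilon$. Pinsker's inequality finishes the proof. $\blacksquare$

**The Action Set.** A *core* is a pair $(i,z)\in[k]\times\{0,1\}^R$. Take one satisfiable $\ell$-circuit $C_{i,z}$ for each core. The base arms are $k$ item arms, $2R$ switch arms $(j,0),(j,1)$ for $j\in[R]$, and $\ell$ witness arms. An action with core $(i,z)$ consists of item $i$, the switches $(j,z_j)$, and a set of witness arms whose indicator vector satisfies $C_{i,z}$.

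Let $\beta_R=1/(2-4^{-R})$.

**Lemma 4 (Many Cores).** *Suppose $\sqrt T\le\rho\le T^{\beta_R}/256$. There is a prior over environments, independent of the circuits, under which every policy with worst-case regret at most $\rho$ plays at least $k(R+1)/8$ distinct cores with probability at least $1/7$.*

*Proof.* Put $\Lambda=T^{\beta_R}$, and for $0\le j\le R$ define
$$x_j=\Lambda^{4^{-j}},\qquad t_j=\Big\lfloor\frac{\Lambda^2}{x_j}\Big\rfloor,\qquad\kappa_j=\frac{x_j}{16\Lambda},\qquad\epsilon_j=\frac{x_j^2}{16\Lambda}.$$
We have $x_R=\Lambda^2/T\ge2$. It follows that $t_j\le T$, $\kappa_j\le\min\{\epsilon_j,1/16\}$ and $\epsilon_{j+1}\le\epsilon_j/64$. Also $\epsilon_j\le1/16$ for $j\ge1$.

For $\zeta\in\{0,1\}^R$, define $\mathcal D_{\zeta,j}$ as follows. Witness arms have mean $0$. Switch $(l,\zeta_l)$ has mean $\frac12+\epsilon_l$ for $1\le l\le j$. All other arms have mean $\frac12$. Let $\mathbb P_j$ be the joint law of a uniform $\zeta$ and a run on $\mathcal D_{\zeta,j}$. The prior is $\mathcal D_{\zeta,R}$ with $\zeta$ uniform.

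Fix $i$ and $j$. Apply Lemma 3 to $\mathcal D_{\zeta,j}$ with $S=\{i\}$ and parameters $\kappa_j,\epsilon_j,t_j$. Take $\mathcal G$ to be the actions with item $i$ whose first $j$ switches agree with $\zeta$. Both conditions hold, because a wrong item costs $\kappa_j$ under $\mathcal D'$, and a wrong switch among the first $j$ costs at least $\epsilon_j$ in either environment. So $\mathcal G$ is missed in the first $t_j$ rounds with probability at most
$$\frac{32\rho}{\Lambda}+\sqrt{\frac{\rho}{8\Lambda}}\le\frac14.$$

Let $\mathcal E_{i,j}$ be the event that, within $t_j$ rounds, the policy plays a core $(i,z)$ whose longest common prefix with $\zeta$ has length exactly $j$. We have just shown that $\mathbb P_R(\mathcal E_{i,R})\ge3/4$.

Now let $j<R$. Under $\mathbb P_j$, the bit $\zeta_{j+1}$ is independent of the run and of $\zeta_1,\dots,\zeta_j$. The first action played in $\mathcal G$ disagrees with it with probability $1/2$, so $\mathbb P_j(\mathcal E_{i,j})\ge3/8$. Over $t_j$ rounds, the relative entropy of $\mathbb P_j$ from $\mathbb P_R$ is at most
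$$4t_j\sum_{l>j}\epsilon_l^2\le8t_j\epsilon_{j+1}^2\le\frac1{32}.$$
Pinsker's inequality gives $\mathbb P_R(\mathcal E_{i,j})\ge3/8-1/8=1/4$.

Thus the fraction of the $k(R+1)$ events that occur has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Different events require different cores. $\blacksquare$

**Parameters.** Given a large power of two $\ell$, set $d=\lceil(2\ell)^{1/\theta}\rceil$, so that $m=2\ell$. Write $\Gamma=\rho^2/T\ge2$ and $\lambda=\lambda(\Gamma,T)$. Let $R\ge0$ be the largest integer with $T^{\beta_R}\ge256\rho$. It exists because $\beta_0=1$ and $\beta_R\downarrow\frac12$.

We have $4^{-R-1}\le\beta_R-\frac12\le4^{-R}$. The defining inequality of $R$ therefore gives $4^R\le\log T$. Maximality of $R$ gives
$$4^{-R-2}\log T<8+\tfrac12\log\Gamma\le9\log\Gamma,$$
and hence $\lambda\le8(R+1)$. Set
$$k=d-\ell-2R,\qquad K=k2^R,\qquad q=\lceil k(R+1)/8\rceil\le K.$$
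For large $\ell$ we have $k\ge d/3$ and $K\le d^2$, and every action has at most $m$ arms. It follows that
$$d\lambda m\le384\,q\ell.\tag{1}$$

An action is specified by its core and its witness, using $\lceil\log K\rceil+\ell\le m$ bits. So for either kind of oracle, failure of the theorem means the following. For all large $\ell$ and all tuples of satisfiable circuits, the learner receives at most $\delta d\lambda m$ answer bits in expectation under the prior of Lemma 4.

**From a Learner to a Decoder.** A *seed* consists of the learner's coins and a full table of outcomes $y_1,\dots,y_T$, drawn from an environment chosen by the prior. Its law does not depend on the circuits. Call a seed *good* for a tuple if some string of at most $14\delta d\lambda m$ answer bits makes the learner play feasible actions with $q$ distinct cores. By Lemma 4 and Markov's inequality, a seed is good with probability at least $1/7-1/14=1/14$.

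There are at most $2^{Ks(\ell)}$ tuples. By the union bound of Adleman (1978), some list of $14Ks(\ell)$ seeds contains a good seed for each of them.

The decoder has this list hard-wired. Its help string names a seed, using at most $\ell$ bits, and supplies the answer bits. The decoder builds the circuit $I$ from the tuple, simulates the learner for $(|I|+T)^c$ steps, and outputs the witnesses contained in the actions played. Distinct cores give witnesses of distinct members of the tuple.

Both $|I|$ and $T$ are at most $s(\ell)^{O(1)}$. So there is an integer $c'$, depending only on $(c,r,\theta)$, such that for large $\ell$ we have $K\le\ell^{c'}$ and the decoder has size at most $s(\ell)^{c'}$.

Let $\delta'$ be the constant of Theorem 2 for $(c',r)$, and take $\delta=\delta'/10^4$. By (1), for large $\ell$ the help has length at most
$$14\delta d\lambda m+\ell\le(5376\,\delta+1/q)\,q\ell\le\delta'q\ell.$$
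We obtain $(c',\delta')$-decoders at all large lengths, contradicting Theorem 2. $\blacksquare$

### A.4 Proof of Theorem 4

Suppose the query complexity is at most $d^{1-\varepsilon}$ for all $\mathcal D$ and all large $v$. Given 3-CNF formulas $\phi_1,\dots,\phi_k$ on $v$ variables, define an environment with independent Bernoulli arms. Arm $(i,\pi,z)$ has mean $\frac12$ if $z$ satisfies all clauses of $\phi_i$ on the variables $\pi$, and mean $0$ otherwise.

An independent set uses a single index $i$ and at most one vertex for each $\pi$. Its mean is $m/2$ if it lists all restrictions of a satisfying assignment of $\phi_i$. Otherwise its mean is at most $(m-1)/2$.

Fix a satisfiable $\phi_i$, and let $\mathcal G$ be the actions with index $i$ and mean $m/2$. Fix a triple $\pi_0$, and let $S$ be the arms $(i,\pi_0,z)$ of mean $\frac12$. Lemma 3 applies with $\epsilon=\frac12$, $\kappa=T^{-1/3}/4$, $\rho=T^{2/3}/16$ and $t=T$. A run therefore misses $\mathcal G$ with probability at most $\frac14+\frac18<\frac12$.

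Perform $\lceil\log(4k)\rceil$ independent runs. With probability at least $3/4$, they exhibit a satisfying assignment of every satisfiable $\phi_i$. With probability at least $3/4$, they make at most $4\lceil\log(4k)\rceil d^{1-\varepsilon}$ queries in total. Both hold with probability at least $1/2$.

The outcomes are computable from the formulas and fair coins. There are $2^d$ tuples of formulas, so some list of $d+1$ coin sequences contains a successful one for every tuple. Hard-wire this list and the learner's advice.

The help string names a coin sequence and supplies the oracle's answers, each in $8m+\lceil\log k\rceil$ bits. Since $m^2\le v^6$ and $d^\varepsilon\ge v^7$, its length is
$$O(md^{1-\varepsilon}\log d)=O(k\,m^2d^{-\varepsilon}\log d)=o(k).$$
So a polynomial-size circuit decides all $k$ formulas with $o(k)$ help bits. By Lemma 1, unsatisfiability has polynomial-size nondeterministic circuits. This means $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, a contradiction. $\blacksquare$
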